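# ON SAMPLE DISTRIBUTIONS OF STATIONARY SEQUENCES IN NON-SEPARABLE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Let $\xi_1,\xi_2,\ldots$ be observations in a metric space $\mathfrak M$, with sample distributions $\mu_n=\frac1n\sum_{i\le n}\delta_{\xi_i}$. For independent observations with a common law $\mu$, Varadarajan (1958b) proved that $\mu_n\Rightarrow\mu$ almost surely exactly when they are strongly measurable, that is, when $\mu$ has a separable support. He asked whether this condition can fail. By Marczewski and Sikorski (1948), it can fail if and only if there is a real-valued measurable cardinal. The usual axioms (ZFC) do not provide one. But if measurable cardinals are consistent, the failure cannot be excluded even in $\ell^\infty$ (Solovay, 1971).

The corresponding theory for stationary sequences, which includes generic points and the ergodic decomposition, is classical in complete separable spaces (Oxtoby, 1952; Farrell, 1962; Varadarajan, 1963). The usual way to reach other spaces is to force the law to be separable, by a hypothesis on the probability space or on cardinals (see Fremlin, 1981; Pestov, 2020; Mirzaei and Qiu, 2026). We show that no such hypothesis is needed when the sequence has a past. Our principal result, proved in ZFC, is this.

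*Let $\xi_n$, $-\infty<n<\infty$, take values in any complete metric space $\mathfrak M$. Suppose that each pair $(\xi_i,\xi_j)$ is Borel measurable in $\mathfrak M\times\mathfrak M$, with a law depending only on $j-i$. Then $\mu_n$ converges weakly, in probability, to a random tight measure. The convergence is almost sure if the array of distances $d(\xi_i,\xi_j)$ is stationary.*

*If such a sequence is given only for $n\ge1$, then, for one explicit bounded Lipschitz function $h$ on $\mathfrak M\times\mathfrak M$, the limit*
$$\gamma=\lim_{n\to\infty}\frac1n\sum_{j=1}^nE\,h(\xi_1,\xi_j)$$
*exists and is non-negative, and $\mu_n$ converges in probability if and only if $\gamma=0$.*

The function $h$ is antisymmetric, so reversing time changes the sign of $\gamma$. This is why a past forces convergence. We also prove the following.

(a) Poincaré's recurrence theorem holds for every measure-preserving Borel automorphism of every metric space. For continuous maps that need not be invertible, it is equivalent to a negative answer to Varadarajan's question.

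(b) In any complete metric space, a Borel probability measure invariant under a countable group of Borel automorphisms is a mixture of tight ergodic measures.

(c) Let $\mathfrak M$ be smaller than every two-valued measurable cardinal, as $\ell^\infty$ is. Then independent, identically distributed observations are strongly measurable if and only if the ordered pairs $(\xi_i,\xi_j)$, $i\ne j$, are Borel measurable and identically distributed.

If there is no real-valued measurable cardinal, these statements about Borel laws reduce to the separable case. Theorems 1 to 3 do not reduce in that way. The first is a compactness criterion, and the other two require only countably many real functions of the pairs to be measurable.

## 1. Definitions and remarks

We fix a complete probability space $(\Omega,\mathcal S,P)$. Replacing $d$ by $\min(d,1)$, we suppose that $d\le1$. A *measure* on a metric space will mean a Borel probability measure, and we call it *separable* if it has a separable support. A product of metric spaces always carries the Borel field of the product topology. This may be larger than the field generated by rectangles.

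For separable measures let $\rho(\nu,\nu')$ be the supremum of $|\int f\,d\nu-\int f\,d\nu'|$ over all $f$ with Lipschitz constant at most 1. Countably many separable measures live on one separable subspace, so the following standard facts apply (Dudley, 2002, Chapter 11).

The metric $\rho$ comes from a norm, metrizes weak convergence, and is unchanged when $\mathfrak M$ is completed. If $\mathfrak M$ is complete, then $\rho$ is complete, separable measures are tight, and a sequence of them is totally bounded if and only if it is uniformly tight. For two measures giving fixed weights to points $x_1,\ldots,x_n$, the value of $\rho$ is a continuous function of the numbers $d(x_i,x_j)$.

Varadarajan's proof uses a countable class of functions which determines weak convergence in a separable space (Varadarajan, 1958a). We shall use instead a countable class of functions of two variables.

Enumerate $\mathfrak M$ as $\{z_\alpha:\alpha<\tau\}$, where $\tau$ is an ordinal. For $x\in\mathfrak M$ and $0<s\le1$, let $a(x,s)$ be the least $\alpha$ with $d(x,z_\alpha)<s$. This device comes from the proofs that metric spaces are paracompact (Stone, 1948; Rudin, 1969). Put
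$$F_x(0)=1,\qquad F_x(\alpha)=\inf_{\alpha'<\alpha}d(x,z_{\alpha'})\quad(0<\alpha\le\tau).$$
Then $a(x,s)=\alpha$ exactly when $F_x(\alpha+1)<s\le F_x(\alpha)$.

A *probability vector* is a non-negative element $p$ of $\ell^1(\tau)$ with sum 1. Its tails are $\bar p(\alpha)=\sum_{\alpha'\ge\alpha}p(\alpha')$. For $r=1,2,\ldots$ let $p^r_x$ be the distribution of $a(x,s)$ when $s$ is uniform on $(0,1/r]$, and write $p_x=p_x^1$. These are probability vectors, and
$$\bar p_x=F_x,\qquad p^r_x\le r\,p_x.\tag{1}$$

Each coordinate of $p^r_x$ is continuous in $x$. By Scheffé's lemma, $x\mapsto p^r_x$ is continuous into $\ell^1$. Hence $p^r_\nu=\int p^r_x\,d\nu(x)$ is a probability vector for each separable $\nu$. The measure $\sum_\alpha p_\nu^r(\alpha)\delta_{z_\alpha}$ lies within $1/r$ of $\nu$, so
$$\rho(\nu,\nu')\le 2/r+\|p^r_\nu-p^r_{\nu'}\|_1.\tag{2}$$

We compare two probability vectors in the manner of Mann and Whitney (1947):
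$$[p,q]=\sum_{\alpha<\alpha'}p(\alpha)q(\alpha')-\sum_{\alpha>\alpha'}p(\alpha)q(\alpha')=\sum_\alpha p(\alpha)\{\bar q(\alpha)+\bar q(\alpha+1)-1\}.\tag{3}$$
Our functions of two variables are
$$h(x,y)=[p_x,p_y],\qquad K_r(x,y)=\sum_\alpha p^r_x(\alpha)p^r_y(\alpha).$$
They are continuous and bounded by 1, and $h(y,x)=-h(x,y)$. By (1) and (3), $h$ has Lipschitz constant at most 2 in each variable. For separable measures write $h(\nu,\nu')=\iint h\,d\nu\,d\nu'=[p_\nu,p_{\nu'}]$. Since $h(\nu,\nu)=0$,
$$|h(\nu,\nu')|\le2\rho(\nu,\nu').\tag{4}$$

Now let $\xi_n$ be arbitrary mappings of $\Omega$ into $\mathfrak M$, indexed by the positive integers or by all integers. In both cases $\mu_n$ is the sample distribution of $\xi_1,\ldots,\xi_n$. We use three notions.

* The sequence is *pairwise stationary* if each $(\xi_i,\xi_j)$ is measurable and its law depends only on $j-i$.
* It is *weakly stationary* if all the functions $d(\xi_i,\xi_j)$, $h(\xi_i,\xi_j)$ and $K_r(\xi_i,\xi_j)$ are measurable, and $Eh(\xi_i,\xi_j)$ and each $EK_r(\xi_i,\xi_j)$ depend only on $j-i$.
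* It has *stationary distances* if the real arrays $\{d(\xi_i,\xi_j)\}$ and $\{d(\xi_{i+1},\xi_{j+1})\}$ have the same law.

The first property implies the second. The second does not even require the $\xi_n$ to be measurable. All three hold if the finite blocks $(\xi_{k+1},\ldots,\xi_{k+n})$ are measurable and have laws independent of $k$.

For a weakly stationary sequence, $\rho(\mu_n,\mu_m)$ is a random variable. If $E\rho(\mu_n,\mu_m)\to0$ as $n,m\to\infty$, some subsequence is almost surely Cauchy. Its limit $\beta=\beta^w$ is a tight measure on the completion of $\mathfrak M$. The distances $\rho(\mu_n,\beta)$ are then measurable, and $E\rho(\mu_n,\beta)\to0$.

## 2. Theorems

We begin with an identity for the mass which a sequence of probability vectors loses in the limit.

**Lemma 1 :** *Every sequence of probability vectors has a subsequence $\{p_k\}$ for which $F(\alpha)=\lim_k\bar p_k(\alpha)$ exists at all $\alpha\le\tau$. For such a sequence and each limit ordinal $\lambda\le\tau$, put $F(\lambda-)=\inf_{\alpha<\lambda}F(\alpha)$ and $J(\lambda)=F(\lambda-)-F(\lambda)$. Then*
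$$\lim_{k\to\infty}\lim_{l\to\infty}[p_k,p_l]=\sum_\lambda J(\lambda)^2.\tag{5}$$
*If $J=0$, then $p_k$ converges in $\ell^1$.*

*Proof :* All the vectors are carried by one countable set $C$. Their tails at $\alpha$ equal their tails at the least member of $C\cup\{\tau\}$ which is not below $\alpha$. A diagonal argument therefore gives the subsequence.

The function $F$ is non-increasing, with $F(0)=1$ and $F(\tau)=0$. By considering the least ordinal at which $F<t$, we see that $(0,1]$ is partitioned into intervals of two kinds:
$$(F(\alpha+1),F(\alpha)]\qquad\text{and}\qquad(F(\lambda),F(\lambda-)].$$
Only countably many of them are non-empty.

Put $g(\alpha)=F(\alpha)+F(\alpha+1)-1$. For $0<t\le1$ let $\alpha_k(t)$ be the ordinal $\alpha$ with $\bar p_k(\alpha+1)<t\le\bar p_k(\alpha)$. It has distribution $p_k$ when $t$ is uniform. By (3),
$$\lim_l[p_k,p_l]=\sum_\alpha p_k(\alpha)g(\alpha)=\int_0^1g(\alpha_k(t))\,dt.$$

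Let $t$ be interior to an interval $(u,v]$ of the partition. If the interval is of the first kind, then $\alpha_k(t)=\alpha$ for large $k$. So $g(\alpha_k(t))\to u+v-1$, which is the mean of $2t-1$ over the interval. If it is of the second kind, then $\alpha_k(t)$ is eventually below $\lambda$ and eventually above any given ordinal less than $\lambda$. So $g(\alpha_k(t))\to2v-1$, which exceeds that mean by $v-u=J(\lambda)$. Since $\int_0^1(2t-1)\,dt=0$, bounded convergence gives (5).

Finally, $p_k(\alpha)\to F(\alpha)-F(\alpha+1)$. If $J=0$ these limits have sum 1, and Scheffé's lemma applies. ∎

Iterated limits were made a test of compactness by Grothendieck (1952). The next theorem shows that, for measures on a metric space, the single function $h$ suffices.

**Theorem 1 :** *Let $\nu_1,\nu_2,\ldots$ be separable measures on a metric space, and suppose that $D=\lim_k\lim_lh(\nu_k,\nu_l)$ exists. Then $D\ge0$, and $D=0$ if and only if $\{\nu_k\}$ is totally bounded.*

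*Proof :* Every subsequence has the same iterated limit, so $D\ge0$ by Lemma 1. If there is a Cauchy subsequence, then $D=0$ by (4).

Conversely let $D=0$. By Lemma 1, any subsequence has a further subsequence along which $p_{\nu_k}$ converges in $\ell^1$. Along it the vectors $p^r_{\nu_k}\le rp_{\nu_k}$ are relatively compact in $\ell^1$, for each $r$. By (2), that further subsequence is totally bounded. Thus every subsequence of $\{\nu_k\}$ contains a Cauchy sequence. ∎

**Theorem 2 :** *Let $\xi_1,\xi_2,\ldots$ be a weakly stationary sequence in any metric space. Then*
$$\gamma=\lim_{n\to\infty}\frac1n\sum_{j=1}^nE\,h(\xi_1,\xi_j)$$
*exists and is non-negative. It vanishes if and only if $E\rho(\mu_n,\mu_m)\to0$ as $n,m\to\infty$.*

*If the distances are stationary, each of the following is also equivalent to $\gamma=0$: that $\{\mu_n\}$ is almost surely Cauchy; that $\{\mu_n\}$ is almost surely totally bounded.*

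*Proof :* Let $\gamma_n$ be the $n$-th average in the statement. By weak stationarity,
$$|Eh(\delta_{\xi_i},\mu_n)-\gamma_n|\le 2i/n.\tag{6}$$

By *averaging* a sequence we mean replacing its $k$-th term by a finite convex combination, with non-random coefficients, of terms of index at least $k$. Averaging preserves limits. Countably many uniformly bounded sequences of random variables can be made almost surely convergent by one common averaging. To see this, apply weak compactness and Mazur's theorem in a weighted direct sum of copies of $L^2(P)$, and pass to a subsequence.

*Step 1: every limit point of $\gamma_n$ is non-negative.* Let $\gamma_{n_k}\to c$. Average $\{\mu_{n_k}\}$ to obtain measures $\nu_k$ such that, for each $i$, $h(\delta_{\xi_i},\nu_l)$ converges almost surely to some $H_i$. By (6), $EH_i=c$.

The limit $G_k=\lim_lh(\nu_k,\nu_l)$ is a finite convex combination of the $H_i$, so $EG_k=c$. A second averaging of $\{\nu_k\}$ leaves the $H_i$ unchanged and makes $G_k$ converge almost surely. We now have
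$$D=\lim_k\lim_lh(\nu_k,\nu_l)\ \text{ almost surely},\qquad ED=c.\tag{7}$$
Theorem 1, applied at each $w$, gives $D\ge0$. Hence $c\ge0$.

*Step 2: there is only one limit point.* Let $c'$ be another, with corresponding $\nu'_k$, $H'_i$ and $D'$. Put $\nu''_k=\frac12(\nu_k+\nu'_k)$. Then $\lim_lh(\nu''_k,\nu''_l)$ is a convex combination of the variables $\frac12(H_i+H'_i)$. After one more averaging, common to both sequences, $\{\nu''_k\}$ also has an almost sure iterated limit $D''$, and $ED''=\frac12(c+c')$.

Fix $w$ at which all three limits exist. Take a subsequence along which Lemma 1 applies to both $p_{\nu_k}$ and $p_{\nu'_k}$, with jumps $J$ and $J'$. The jumps for $p_{\nu''_k}$ are $\frac12(J+J')$. By (5),
$$\tfrac12(D+D')-D''=\tfrac14\|J-J'\|_2^2\ge\tfrac14\big(\sqrt D-\sqrt{D'}\big)^2.$$
The left side has expectation zero. Thus $D=D'$ almost surely, and $c=c'$. So $\gamma$ exists, and (7) holds with $c=\gamma$.

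*Step 3: convergence implies $\gamma=0$.* By (6), $Eh(\mu_n,\mu_m)\to\gamma$ as $m\to\infty$, for each $n$. If $E\rho(\mu_n,\mu_m)\to0$, then $\gamma=0$ by (4).

If instead $\{\mu_n\}$ is almost surely totally bounded, so is its convex hull, which contains the $\nu_k$. Then $D=0$ by Theorem 1, and again $\gamma=0$.

*Step 4: $\gamma=0$ implies convergence in the mean.* By (7), $D=0$ almost surely. Fix $r$ and put $u_n=p^r_{\mu_n}$. The numbers $EK_r(\xi_i,\xi_j)$ form a positive definite function of $j-i$. If $\sigma$ is its spectral measure, then
$$E\|u_n-u_m\|_2^2=\int_{|z|=1}\Big|\frac1n\sum_{j=1}^nz^j-\frac1m\sum_{j=1}^mz^j\Big|^2d\sigma(z)\longrightarrow0.$$
Some subsequence of $\{u_n\}$ therefore converges almost surely in $\ell^2$, to a vector $q=q^w$. The norms $\|u_n-q\|_2$ are measurable and tend to zero in the mean. The same holds for $\|p^r_{\nu_k}-q\|_2$, by convexity. So $p^r_{\nu_k}\to q$ in $\ell^2$ almost surely along a non-random subsequence.

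Fix $w$ at which this happens and $D=0$. By Lemma 1, $p_{\nu_k}$ converges in $\ell^1$ along a further subsequence. Along that one the vectors $p^r_{\nu_k}$ are relatively compact in $\ell^1$, by (1). Hence $q^w$ has sum 1. Scheffé's lemma now gives:

(8) *Every subsequence of $\{u_n\}$ has a further subsequence converging almost surely in $\ell^1$ to the probability vector $q$.*

Let $n_j,m_j\to\infty$. By (8) and (2), along a subsequence we have $\limsup_j\rho(\mu_{n_j},\mu_{m_j})\le2/r$ almost surely. It follows that $\limsup_{n,m}E\rho(\mu_n,\mu_m)\le2/r$, and $r$ is arbitrary.

*Step 5: almost sure convergence.* Let $\gamma=0$, let the distances be stationary, and let $\beta$ be the limit in the mean. Write $\mu_{k,N}$ for the sample distribution of $\xi_{k+1},\ldots,\xi_{k+N}$, and fix $N$.

The variable $X_k=\rho(\mu_{k,N},\beta)$ is the limit in the mean of $\rho(\mu_{k,N},\mu_{k,M})$ as $M\to\infty$. Hence $\{X_k\}$ is a stationary real sequence. By convexity,
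$$\rho(\mu_n,\beta)\le\frac1n\sum_{k=0}^{n-1}X_k+\frac Nn.$$
Birkhoff's theorem gives $E\limsup_n\rho(\mu_n,\beta)\le E\rho(\mu_N,\beta)$. Letting $N\to\infty$, we find that $\{\mu_n\}$ is almost surely Cauchy, and so totally bounded. With Step 3 this proves the theorem. ∎

The principal result now follows by reversing time.

**Theorem 3 :** *Let $\{\xi_n\}$ be a weakly stationary sequence in any metric space. Suppose either that it is indexed by all the integers, or that each pair $(\xi_i,\xi_j)$ is measurable and has the same law as $(\xi_j,\xi_i)$. Then $\gamma=0$.*

*Consequently, if $\mathfrak M$ is complete, there are tight measures $\beta^w$ on $\mathfrak M$ with $E\rho(\mu_n,\beta)\to0$. If in addition the distances are stationary, then $P(\mu_n^w\Rightarrow\beta^w)=1$.*

*Proof :* In the first case $\xi_{-1},\xi_{-2},\ldots$ is also weakly stationary, and
$$Eh(\xi_{-1},\xi_{-j})=Eh(\xi_j,\xi_1)=-Eh(\xi_1,\xi_j).$$
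By Theorem 2, both $\gamma$ and $-\gamma$ are non-negative. In the second case every $Eh(\xi_1,\xi_j)$ vanishes. The remaining assertions follow from Theorem 2. ∎

We turn to strong measurability. Call $\mathfrak M$ *small* if there is no countably additive probability on all its subsets which takes only the values 0 and 1 and vanishes on points. Sets of the power of the continuum, their power sets, and so on, are provably small (Ulam, 1930).

Call a pairwise stationary sequence with common law $\mu$ *ergodic* if $\int f\,d\mu_n\to\int f\,d\mu$ in probability for each bounded continuous $f$. Independence is meant in Varadarajan's sense, which involves only events of the form $\{\xi_i\in A_i\}$.

**Theorem 4 :** *Let $\mathfrak M$ be small. The terms of an ergodic, pairwise stationary sequence in $\mathfrak M$ are strongly measurable if and only if $\gamma=0$.*

*In particular, an infinite sequence of independent, identically distributed measurable mappings into $\mathfrak M$ has strongly measurable terms if and only if the ordered pairs $(\xi_i,\xi_j)$, $i\ne j$, are measurable and identically distributed.*

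*Proof :* Let $\mu$ be separable. Apply ergodicity to a countable class which determines weak convergence on a closed separable support, its members being extended to $\mathfrak M$ by Tietze's theorem. Every subsequence of $\{\mu_n\}$ then has a further subsequence converging almost surely to $\mu$. So $\gamma=0$ by Theorem 2.

Conversely let $\gamma=0$, and fix $r$. The formula
$$m(S)=\int\sum_{\alpha\in S}p^r_x(\alpha)\,d\mu(x)$$
has a continuous integrand and defines a probability on all subsets $S$ of $\tau$. By ergodicity and (8), for each $S$,
$$\sum_{\alpha\in S}q^w(\alpha)=m(S)\quad\text{almost surely}.\tag{9}$$

Let $N=\{\alpha:m\{\alpha\}=0\}$; its complement is countable. Since $\mathfrak M$ is small, $m$ has no atom inside $N$. So for each $n$ there is a finite partition of $N$ into sets of mass less than $1/n$. Choose $w$ satisfying (9) for $N$ and for all these countably many sets. Then $q^w(\alpha)=0$ for every $\alpha\in N$, and therefore $m(N)=0$.

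Thus $\mu$-almost every point lies within $1/r$ of the countable set $\{z_\alpha:\alpha\notin N\}$. As $r$ is arbitrary, $\mu$ is separable. This is equivalent to strong measurability (Varadarajan, 1958b, Theorem 2).

An independent sequence with identically distributed ordered pairs is ergodic and pairwise stationary, and has $\gamma=0$ by Theorem 3. In the other direction, the Borel field of the square of a separable support is generated by rectangles, so the pairs are measurable and all have the product law. ∎

To treat transformations we need two facts about measurability. Both are proved by standard methods of the theory of non-separable Borel sets (compare Hansell, 1971).

**Lemma 2 :** (i) *For each $s$, the set $\{(x,y):a(x,s)\le a(y,s)\}$ is Borel.*

(ii) *Let $X,Y,Z$ be metric spaces, let $R:X\to Z$ be continuous and let $S:X\to Y$ be Borel. Then $(R,S):X\to Z\times Y$ is measurable for the completion of any measure on $X$.*

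*Proof :* (i) Let $C_{\alpha,n}$ be the closed set of $x$ with $d(x,z_\alpha)\le s-1/n$ and $F_x(\alpha)\ge s$. Its union over $n$ is $\{x:a(x,s)=\alpha\}$. For fixed $n$, the sets $C_{\alpha,n}$ are at least $1/n$ apart. Hence $\bigcup_{\alpha\le\alpha'}C_{\alpha,n}\times C_{\alpha',n}$ is closed. The set in question is the union of these over $n$.

(ii) It suffices to consider the inverse image of an open set $W$. Take a base $\bigcup_k\mathcal D_k$ of $Z$, each $\mathcal D_k$ being a discrete family. Write $W=\bigcup_UU\times V_U$, where $U$ runs over the base and $V_U$ is open. The inverse image of $W$ is the union of the Borel sets $E_U=R^{-1}U\cap S^{-1}V_U$.

Each $E_U$ results from Souslin's operation on a scheme of closed subsets of $R^{-1}\bar U$. For fixed $k$, the sets $R^{-1}\bar U$ with $U\in\mathcal D_k$ form a disjoint discrete family. Uniting their schemes term by term therefore gives a scheme of closed sets whose result is $\bigcup_{U\in\mathcal D_k}E_U$. Souslin's operation preserves measurability for a complete finite measure. ∎

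Let $T$ be a Borel map of $\mathfrak M$ into itself which preserves a measure $\mu$. Take for $\Omega$ the space $\mathfrak M$ with the completion of $\mu$, and put $\xi_n(x)=T^nx$. By Lemma 2, $x\mapsto(x,T^kx)$ is measurable. Since $(\xi_i,\xi_{i+k})$ is this map composed with $T^i$, the sequence is pairwise stationary and has stationary distances. We denote its sample distributions by $\mu^x_n$. A point $x$ is *recurrent* if $\liminf_nd(x,T^nx)=0$.

**Theorem 5 :** *Let $T$ be a Borel map of any metric space into itself, preserving a measure $\mu$. The following are equivalent.*

(a) *Almost every point is recurrent.*

(b) *Almost every point returns to each of its neighbourhoods with positive lower frequency.*

(c) *For almost every $x$, the sequence $\{\mu_n^x\}$ is Cauchy.*

(d) $\gamma=0$.

*All four hold if $T$ is a Borel automorphism.*

*Proof :* Theorem 2 shows that (c) and (d) are equivalent, and Theorem 3 gives (d) for automorphisms. Clearly (b) implies (a). Let $B(x,t)$ be the open ball, and put $\ell(x,t)=\liminf_n\mu^x_n(B(x,t))$. This is measurable in $x$. Lower frequencies of visits to a fixed set are the same for $x$ and for $T^kx$.

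*(a) implies (b).* Fix $s$, and let $A$ be the set of $x$ with $\ell(x,t)=0$ for some rational $t>2s$. It suffices to show that $\mu(A)=0$. Suppose not, and put
$$A'=\{x\in A:\ a(x,s)\le a(T^nx,s)\text{ whenever }n\ge0\text{ and }T^nx\in A\}.$$
This set is measurable by Lemma 2. The forward orbit of every point of $A$ meets $A'$, so $\mu(A')>0$. By (a) and Birkhoff's theorem, some recurrent $x\in A'$ visits $A'$ with positive frequency.

Every point $y$ of the orbit which is close enough to $x$ lies in $A$ and has $a(y,s)\le a(x,s)$. Such points occur at arbitrarily late times. Hence $T^nx\in A'$ implies $a(T^nx,s)\le a(x,s)$. The reverse inequality holds because $x\in A'$. So all visits to $A'$ lie within $2s$ of $x$, which contradicts $x\in A$.

*(b) implies (d).* Fix $t>0$ and let $E_\delta=\{y:\ell(y,t)\ge\delta\}$. By (b) and Birkhoff's theorem, for almost every $x$ the frequency of visits to $E_\delta$ tends to 1 as $\delta\downarrow0$.

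The orbit of $x$ contains at most $1/\delta$ points of $E_\delta$ at mutual distances at least $2t$, since their balls of radius $t$ are disjoint. So there is a finite set $S$, depending on $x$, with $\limsup_n\int d(y,S)\,d\mu^x_n(y)<3t$. Thus $\mu_n^x$ is eventually within $3t$ of the compact set of measures on $S$. Taking $t=1,\frac12,\frac13,\ldots$, we see that $\{\mu_n^x\}$ is almost surely totally bounded. Theorem 2 gives (d).

*(c) implies (b).* Let $\mu_n^x\Rightarrow\beta$ in the completion of $\mathfrak M$. If $\ell(T^kx,t)=0$, then $T^kx$ is at distance at least $t$ from the smallest closed support of $\beta$. The points at such a distance form a closed $\beta$-null set, which the orbit visits with frequency zero. By Birkhoff's theorem, $\mu\{x:\ell(x,t)=0\}=0$. ∎

For shift-invariant laws, a past is necessary for convergence as well as sufficient. We note that the Borel field of a countable power of $\mathfrak M$ is generated by the Borel sets depending on finitely many coordinates, because each open set is a countable union of these.

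**Corollary :** *Let $\mathfrak M$ be complete and let $\Pi$ be a shift-invariant measure on $\mathfrak M^{\mathbb N}$. The sample distributions of the coordinates converge weakly almost surely if and only if $\Pi$ is the projection of a shift-invariant measure on $\mathfrak M^{\mathbb Z}$.*

*Proof :* Sufficiency follows from Theorem 3. For necessity, consider the sample distributions of the shift orbit of $x\in\mathfrak M^{\mathbb N}$. For almost every $x$ each of their one-dimensional marginals converges, so they are uniformly tight. By Theorem 2 they converge almost surely to a tight measure $\beta_x$, which is shift-invariant.

The identity $\Pi=\int\beta_x\,d\Pi(x)$ holds on bounded continuous functions, and hence on Borel sets. Each $\beta_x$ lives on the power of a complete separable subspace, so it has a shift-invariant extension $\hat\beta_x$ to $\mathfrak M^{\mathbb Z}$. The function $\hat\beta_x(B)$ is measurable in $x$ for finite-dimensional Borel sets $B$, and therefore for all Borel sets. The required measure is $\int\hat\beta_x\,d\Pi(x)$. ∎

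The choice of a least element along an orbit, used in Theorem 5, is a form of Vitali's argument. It also removes separability from the decomposition theorem of Farrell (1962) and Varadarajan (1963), which we use in the following form. Let a countable group act by Borel maps on a complete separable metric space $Y$, preserving a measure. Then there is an invariant Borel assignment $y\mapsto e_y$ of invariant ergodic measures such that $e_y(C)$ is the conditional probability of $C$ given the invariant sets, for each Borel $C$.

**Theorem 6 :** *Let $G$ be a countable group of Borel automorphisms of any complete metric space $\mathfrak M$, and let $\mu$ be an invariant measure. There are tight, invariant, ergodic measures $\beta_x$, defined for almost every $x$ and constant on orbits, such that*
$$\mu(B)=\int\beta_x(B)\,d\mu(x)\quad\text{for every Borel set }B.$$
*If $G$ is generated by one automorphism $T$, then $\mu_n^x\Rightarrow\beta_x$ for almost every $x$.*

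*Proof :* Fix $r$ and write $a(x)=a(x,1/r)$. If $A$ is measurable and $\mu(A)>0$, put
$$A'=\{x\in A:a(x)\le a(gx)\text{ whenever }g\in G\text{ and }gx\in A\}.$$
This set is measurable and its translates cover $A$, so $\mu(A')>0$. Two points of $A'$ on one orbit have the same value of $a$, and so are within $2/r$ of each other.

Exhaust $\mathfrak M$ by countably many disjoint sets of this kind, for each $r$. After removing an invariant null set, we obtain measurable functions $\varphi_r$ with values in $\mathbb N$ such that
$$x'\in Gx\ \text{ and }\ \varphi_r(x')=\varphi_r(x)\quad\text{imply}\quad d(x,x')<2/r.\tag{10}$$

Let $Y=\mathbb N^{\mathbb N\times G}$, with the action $(gy)(r,g')=y(r,g'g)$. Define $\Phi x\in Y$ by $(\Phi x)(r,g)=\varphi_r(gx)$, so that $\Phi(gx)=g\Phi x$. Let $e_y$ be the ergodic components of $\mu\Phi^{-1}$, and let $Y_x$ be the closure of the orbit of $\Phi x$. For each basic open $C$, we have $e_y(C)=0$ almost everywhere on the invariant set of points whose orbits miss $C$. Hence $e_{\Phi x}(Y_x)=1$ for almost every $x$.

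By (10) and completeness, the rule $\Phi x'\mapsto x'$ for $x'\in Gx$ is well defined and extends to a continuous map $\psi_x:Y_x\to\mathfrak M$. Put $\beta_x=e_{\Phi x}\psi_x^{-1}$. This is a tight measure which depends only on the orbit of $x$.

We claim that, for $g\in G$ and every bounded Borel function $f$ on $\mathfrak M^2$,
$$\int\!\!\int f(\psi_xy,\psi_xgy)\,de_{\Phi x}(y)\,d\mu(x)=\int f(x,gx)\,d\mu(x).\tag{11}$$
By a monotone class argument it suffices to prove this, together with measurability of the inner integral, when $f$ has Lipschitz constant 1 in each variable.

Fix $r$. Let $C_{ij}=\{y:y(r,1)=i,\ y(r,g)=j\}$, where 1 is the identity of $G$. Let $f_{ij}(x)$ be the supremum of $f(x',gx')$ over those $x'\in Gx$ with $\Phi x'\in C_{ij}$, or zero if there are none. The functions $f_{ij}$ are measurable and invariant. By (10),
$$|f(\psi_xy,\psi_xgy)-f_{ij}(x)|\le4/r\qquad(y\in C_{ij}\cap Y_x).$$
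So the inner integral in (11) is within $4/r$ of $\sum f_{ij}(x)e_{\Phi x}(C_{ij})$, and $f(x,gx)$ is within $4/r$ of $\sum f_{ij}(x)1_{C_{ij}}(\Phi x)$.

By the mean ergodic theorem for groups, $e_y(C_{ij})$ is an $L^2$-limit of convex combinations of translates of $1_{C_{ij}}$. As $f_{ij}$ is invariant, the two sums have the same integral. Letting $r\to\infty$ proves the claim.

Taking $f$ to depend only on the first variable gives $\mu=\int\beta_x\,d\mu$. Next, by Lemma 2(ii), the graph of $g$ is measurable for the completed law of $(x,gx)$. It therefore contains a Borel set of full measure for that law. Applying (11) to this set, we find that for almost every $x$ and all $g\in G$,
$$\psi_xgy=g\psi_xy\quad\text{for $e_{\Phi x}$-almost every }y.$$
Thus $\beta_x$ is an equivariant image of an invariant ergodic measure, and so is invariant and ergodic.

Finally let $T$ generate $G$. As $Y$ is separable, Birkhoff's theorem and a countable determining class show that the sample distributions of almost every $y$ converge to $e_y$. Apply the continuous map $\psi_x$ to the orbit of $y=\Phi x$. ∎

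## 3. Concluding remarks and an unsolved problem

It remains to show that a past cannot be dispensed with. Any positive answer to Varadarajan's question supplies a counterexample.

**Theorem 7 :** *Let $\mu$ be a measure on $\mathfrak M$ which is not separable. There is a shift-invariant measure $\Pi$ on $\mathfrak M^{\mathbb N}$ under which the coordinates are independent with law $\mu$, and such that almost surely no subsequence of their sample distributions is Cauchy. Moreover, $\Pi$-almost no point is recurrent under the shift.*

*Proof :* If $f$ is bounded and continuous on $\mathfrak M^{n+1}$, integrating its last variable against $\mu$ gives a continuous function. Hence the same operation takes bounded Borel functions to Borel functions. For a Borel set $B$ depending on the first $n$ coordinates, define $\Pi(B)$ by integrating $1_B$ in $x_n$, then in $x_{n-1}$, and so on.

The argument of Ionescu Tulcea gives countable additivity. Indeed, let such sets $B_k$ decrease, with $\lim_k\Pi(B_k)>0$. By bounded convergence we can choose $x_1,x_2,\ldots$ in turn so that, at each stage, the iterated integrals of the corresponding sections of $B_k$ have a positive limit. The resulting point lies in every $B_k$. So $\Pi$ extends to a measure. It is shift-invariant, and the coordinates $\xi_i$ are independent with law $\mu$.

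The points all of whose balls have positive $\mu$-measure form a separable set. Hence, for some $t>0$, the closed set $A=\{x:\mu(B(x,t))=0\}$ has positive measure. For $i<j$ the variable $x_j$ is integrated before $x_i$, so
$$\Pi\{\xi_i\in A,\ d(\xi_i,\xi_j)<t\}=0.$$
Almost surely, then, a proportion $\mu(A)$ of the terms fall in $A$, and each of these is at distance at least $t$ from all later terms. This excludes recurrence. A compact subset of the completion contains only finitely many of those terms, so no subsequence of $\{\mu_n\}$ is uniformly tight there. ∎

A non-separable measure stays non-separable when the space is completed, and both recurrence and convergence are classical for separable measures. The following three assertions are therefore equivalent.

* Every measurable mapping of a probability space into a metric space is strongly measurable.
* For every continuous measure-preserving map of a complete metric space, almost every point is recurrent.
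* For every complete $\mathfrak M$ and every shift-invariant measure on $\mathfrak M^{\mathbb N}$, the sample distributions converge almost surely.

By Theorems 5 and 3, the last two become provable when the map is required to be a homeomorphism and $\mathbb N$ is replaced by $\mathbb Z$.

Theorems 2 and 7 also give, for any measure $\mu$ on any metric space,
$$\int\Big\{\int h(x,y)\,d\mu(y)\Big\}\,d\mu(x)\ge0,$$
with equality exactly when $\mu$ is separable. Varadarajan's question thus asks whether the order of integration can matter for this one Lipschitz function. The conflict between well-orderings and Fubini's theorem goes back to Sierpiński (1920).

The other hypotheses are needed too. Re-indexing the coordinates of Theorem 7 by $\mathbb Z$ gives a two-sided sequence which is stationary on rectangles and whose sample distributions diverge. So the pairs must have stationary laws on more than rectangles. Completeness cannot simply be omitted from Theorem 3, even for separable spaces, in view of the exchangeable sequence of Dubins and Freedman (1979). If a discrete space is not small, give it a two-valued measure vanishing on points and let every $\xi_n$ be the identity. These mappings are independent and have identically distributed pairs, so Theorem 4 fails for that space.

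Suppose, finally, that a real-valued measurable cardinal exists. By Theorem 6, whenever a countable group acts by continuous maps on a complete metric space, every invariant measure is a mixture of tight invariant measures. By Theorem 7 this is false for the semigroup of positive integers, since such a mixture is carried by recurrent points. Which countable semigroups have the property? We do not know the answer.
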